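# ROBUST SOFT THRESHOLDING CAN DIVERGE ON BOUNDED SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract** Loubes and van de Geer proved an oracle inequality for robust regression with an $\ell_1$-penalty in an orthonormal basis, where one minimizes over functions bounded by a constant $K$. We determine the cost of relaxing this constraint while the true function stays bounded by one. The loss is convex and Lipschitz with locally quadratic risk, the smoothing parameter is $\lambda\ge2\sqrt{\log n/n}$, and $n$ is a power of two. For $N$ non-zero coefficients, $C/\lambda\le N\le c/\lambda^2$ and $K\ge C$, the worst squared error over uniformly bounded bases has exact order $\min(K^2N\lambda^2,K\sqrt N\lambda,N\lambda)$. So without the constraint the error can tend to infinity, even for least absolute deviations with Gaussian errors. Divergence at a polynomial rate occurs in the Walsh basis itself. Over $\ell_\rho$-balls with $1<\rho<2$, the worst unconstrained squared error over uniformly bounded bases has order $\lambda^{3-2\rho}$ as $\lambda\to0$.

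## 1. Introduction

Consider independent observations
$$Y_i=\theta_0(z_i)+W_i,\quad i=1,\ldots,n.\tag{1.1}$$
Let $Q_n$ be the uniform distribution on the design points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(Q_n)$, and $\|\cdot\|_\infty$ for the maximum norm on the design. Given an orthonormal basis $\psi_1,\ldots,\psi_n$ and $\theta=\sum_j\alpha_j\psi_j$, put $I(\theta)=\sum_j|\alpha_j|$. LOUBES and VAN DE GEER (2002) proposed the estimator
$$\hat\theta\in\arg\min_{\|\theta\|_\infty\le K}\left[\frac1n\sum_{i=1}^n\gamma(Y_i-\theta(z_i))+\lambda I(\theta)\right].\tag{1.2}$$
Our $\lambda$ is their $\lambda_n^2$. The loss $\gamma$ is convex and 1-Lipschitz. We assume that for some $\epsilon>0$, all $i$ and all $x\in\mathbf R$,
$$\epsilon\min(x^2,|x|)\le\mathbf E[\gamma(W_i-x)-\gamma(W_i)]\le x^2/\epsilon.\tag{1.3}$$
Least absolute deviations (LAD), $\gamma(x)=|x|$, satisfies (1.3) with Gaussian, Cauchy or centered uniform errors.

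Suppose that $\theta_0$ has $N$ non-zero coefficients. Theorem 3.1 of that paper then gives a squared error of order $K^2N\lambda^2$. Its authors call the sup-norm restriction awkward, and they drop it in their computations. The restriction has two roles: it is an assumption on $\theta_0$, and it is a constraint on the estimator. One might hope that only the first matters, so that for $\|\theta_0\|_\infty\le1$ the rate $N\lambda^2$ holds for every $K$, including $K=\infty$.

We show that it does not. For uniformly bounded bases, $\|\theta_0\|_\infty\le1$, $K\ge C$ and $\lambda\ge2\sqrt{\log n/n}$, the squared error is at most of order $N\lambda^2$ when $N\le c/\lambda$. When $C/\lambda\le N\le c/\lambda^2$, its worst case over such bases and signals has exact order
$$R(N,K)=\min\left(K^2N\lambda^2,\ K\sqrt N\lambda,\ N\lambda\right).\tag{1.4}$$
Thus the factor $K^2$ cannot be improved while $K^2N\lambda^2\le1$, although it reflects only the choice of the statistician. For $K=\infty$, the worst squared error jumps from $O(\lambda)$ to order one as $N$ passes the order $1/\lambda$, and then grows without bound. The estimator is then far worse than the zero function. On the same data, (1.2) with $K=1$ has squared error $O(N\lambda^2)$.

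Divergence does not need a tailored basis. We also construct it, with a smaller exponent, in the Walsh basis, that is, for the full two-level factorial design. This design is orthogonal with all entries $\pm1$, and with uniform errors the observations are bounded too. There are then neither outliers nor leverage points. The estimator builds a high, narrow peak because the peak lowers the penalty by more than it raises the loss.

The positive result for $N\le c/\lambda$ is known in essence, see VAN DE GEER (2008) and BELLONI and CHERNOZHUKOV (2011). For larger $N$, the rate $N\lambda^2$ is available under further conditions on the design, such as the well-spread property in D'ORSI et al. (2021). The lower bounds that we know of have other sources. CHEN and D'ORSI (2022) use large signals and large errors to defeat all estimators, for a design that is not well spread. CHEN, KOEHLER, MOITRA and YAU (2020) defeat convex losses by adversarial contamination. ZHANG, WAINWRIGHT and JORDAN (2017) use correlated designs to force slow rates on penalized least squares.

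Closest to our examples is the Dirac comb of DONOHO and STARK (1989) and DONOHO and HUO (2001). It shows that $\ell_1$-minimization cannot always separate $\sqrt n$ spikes from $\sqrt n$ frequencies, and this explains where our threshold lies. The new feature here is an error that exceeds the size of a bounded signal by a power of $n$. The $\ell_2$-stability of $\ell_1$-minimization is studied for random measurements by WOJTASZCZYK (2010).

Section 2 contains the upper bounds, and Section 3 shows that they are attained. Section 4 treats the Walsh basis. In Section 5 we turn to the classes with roughness parameter $\rho$. Section 6 shows that for LAD, no choice of $\lambda$ can replace the constraint.

## 2. Upper bounds for robust estimators

In Sections 2–5 we assume (1.3), and
$$\max_j\|\psi_j\|_\infty\le B,\qquad 2\sqrt{\log n/n}\le\lambda\le1.$$
Positive constants $c,C$ depend only on $\epsilon$ and $B$, and in Section 5 also on $\rho$. *With high probability* means with probability at least $1-Cn^{-1/8}$, so we may take $n$ large. Statements about $\hat\theta$ concern all minimizers in (1.2).

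**Theorem 2.1.** *Let $\|\theta_0\|_\infty\le1\le K\le\infty$, and let $\theta_0$ have at most $N\ge1$ non-zero coefficients. With high probability,*
$$\|\hat\theta-\theta_0\|^2\le C\,R(N,K).$$
*If $N\lambda\le c$, the bound can be replaced by $CN\lambda^2$.*

We first fix some notation. For a function $h$, let
$$L(h)=\frac1n\sum_{i=1}^n[\gamma(W_i-h(z_i))-\gamma(W_i)],\qquad H(h)=\int\min(h^2,|h|)\,dQ_n.$$
For non-random $h$, put $\bar L(h)=\mathbf EL(h)$ and $Z(h)=L(h)-\bar L(h)$. Then
$$\epsilon H(h)\le\bar L(h)\le\|h\|^2/\epsilon,\qquad\|h\|^2\le(1\vee\|h\|_\infty)H(h).\tag{2.1}$$

Let $\varphi(z_i)$ be the right derivative of $\gamma$ at $W_i$. By convexity, $L(h)\ge-\langle\varphi,h\rangle$. The $\varphi(z_i)$ lie in $[-1,1]$, and they are centered by (1.3). Hoeffding's inequality gives, for each fixed $g$,
$$\mathbf P\left(|\langle\varphi,g\rangle|>\tfrac34\lambda\|g\|\right)\le2n^{-9/8}.\tag{2.2}$$
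In particular, with high probability
$$\max_j|\langle\varphi,\psi_j\rangle|\le\tfrac34\lambda.\tag{2.3}$$
The next lemma is a version of Lemmas 3.3 and 3.4 of LOUBES and VAN DE GEER (2002).

**Lemma 2.2.** *Fix $h_*$. With high probability, all $h$ with $I(h-h_*)\le n$ satisfy*
$$|Z(h)-Z(h_*)|\le14\lambda\,(I(h-h_*)\vee\lambda).$$

**Proof.** Let $Z_M$ be the supremum of the left side over $I(h-h_*)\le M$. Symmetrization and contraction (LEDOUX and TALAGRAND (1991, Theorem 4.12)) give
$$\mathbf EZ_M\le4M\sqrt{2\log(2n)/n}\le8M\sqrt{\log n/n}.$$
We use the following inequality of MASSART (2000). Consider a supremum of absolute averages of independent centered terms. If in each average the terms are bounded by numbers with mean square at most $b^2$, the supremum exceeds its mean by $x$ with probability at most $\exp[-nx^2/(8b^2)]$.

Here $b=2M$, since $\|h-h_*\|\le M$. Taking $x=6M\sqrt{\log n/n}$ gives $\mathbf P(Z_M>7\lambda M)\le1/n$. Apply this to the $O(\log n)$ values $M=2^k\lambda\le2n$, $k\ge0$. $\square$

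**Lemma 2.3.** *Suppose $\|\theta_0\|\le1$ and $\|\theta_0\|_\infty\le K$. Write $h=\hat\theta-\theta_0=\sum_jh_j\psi_j$. With high probability,*
$$I(h)\le8\sum_j\min(|\alpha_{j,0}|,|h_j|),\qquad H(h)\le\frac{15}\epsilon\lambda\,(I(h)\vee\lambda).\tag{2.4}$$

**Proof.** On (2.3), the definition of $\hat\theta$ gives
$$-\tfrac34\lambda I(h)\le L(h)\le\lambda\big(I(\theta_0)-I(\hat\theta)\big).$$
The first assertion follows from $|\alpha+x|-|\alpha|\ge|x|-2\min(|\alpha|,|x|)$. It implies $I(h)\le8\sqrt n\le n$. The display also shows $L(h)\le\lambda I(h)$. Now use $\epsilon H(h)\le L(h)-Z(h)$ and Lemma 2.2 with $h_*=0$. $\square$

**Proof of Theorem 2.1.** If $I(h)\le\lambda$, then $\|h\|^2\le\lambda^2$ and we are done. Otherwise we use $\|h\|_\infty\le\min(2K,BI(h))$. By (2.1) and (2.4),
$$\|h\|^2\le C\lambda I(h)\min(K,1+I(h)),\qquad I(h)\le8\sqrt N\min(\|h\|,1).$$
Choosing $K$ in the first minimum gives the bounds $CK^2N\lambda^2$ and $CK\sqrt N\lambda$. Choosing $1+I(h)$ gives the bound $CN\lambda$, and also
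$$\|h\|^2\le C\sqrt N\lambda\|h\|+CN\lambda\|h\|^2.$$
For small $N\lambda$, this implies $\|h\|^2\le CN\lambda^2$. $\square$

## 3. The upper bounds are attained

In all lower bounds, $n=2^J$ and the design is $\{0,1\}^J$. The *Walsh basis* consists of the functions $\chi_j(z)=(-1)^{j\cdot z}$, $j\in\{0,1\}^J$.

**Theorem 3.1.** *There are constants $c,C$ with the following property. Let $C/\lambda\le N\le c/\lambda^2$ and $C\le K\le\infty$. Then there exist an orthonormal basis with $B=3$, and a function $\theta_0$ with $\|\theta_0\|_\infty\le1$ and at most $N$ non-zero coefficients, such that with high probability*
$$\|\hat\theta-\theta_0\|^2\ge c\,R(N,K).$$
*The basis and $\theta_0$ depend only on $n,\lambda,N,K$ and $\epsilon$.*

It is not enough to exhibit a distant function that improves the criterion, since a nearby one might improve it more. The following lemma excludes this. It involves the subgradient of the penalty at $\theta_0$,
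$$u=\lambda\sum_j\mathrm{sign}(\alpha_{j,0})\psi_j,\qquad\mathrm{sign}(0)=0.$$
A substantial improvement can only be earned on the set where $|u|$ is large. The smaller that set is, the further the estimator must move.

**Lemma 3.2.** *There is a $\delta\in(0,1)$, depending only on $\epsilon$ and $B$, for which the following holds. Let $\|\theta_0\|_\infty\le1\le K$, let $\theta_0$ have at most $N\ge1$ non-zero coefficients, and put $G=\lambda I(\theta_0)$. Suppose that*
$$N\lambda^2\le\delta^2\min(G,1),\tag{3.1}$$
*and that some $\theta_1$ with $\|\theta_1\|_\infty\le K$ satisfies*
$$\int|\theta_1-\theta_0|\,dQ_n+\lambda I(\theta_1)\le\tfrac9{10}G.\tag{3.2}$$
*Then with high probability,*
$$\|\hat\theta-\theta_0\|\cdot\|u1\{|u|>\delta\}\|\ge G/20.$$

**Proof.** Let $S=\{j:\alpha_{j,0}\ne0\}$ and $v=\sum_{j\in S}\langle\varphi,\psi_j\rangle\psi_j$. On (2.3), $\|v\|\le\sqrt N\lambda$. Applying (2.2) to the $n$ functions $\sum_{j\in S}\psi_j(z_i)\psi_j$ shows that $\|v\|_\infty\le B\sqrt N\lambda$ with high probability. We work on these events and on (2.4). As $\lambda^2\le G$, the function $h=\hat\theta-\theta_0$ then satisfies $H(h)\le120G/\epsilon$.

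Since $\gamma$ is 1-Lipschitz, (3.2) implies that $\theta_1$ improves on $\theta_0$ in (1.2) by at least $G/10$. So does $\hat\theta$. Therefore
$$-\frac G{10}\ge L(h)+\lambda I(\hat\theta)-\lambda I(\theta_0)\ge-\langle\varphi,h\rangle+\langle u,h\rangle+\lambda\sum_{j\notin S}|h_j|\ge\langle u-v,h\rangle.\tag{3.3}$$

Put $g=u1\{|u|\le\delta\}-v$. By (3.1), $\|g\|\le2\sqrt N\lambda\le2\delta\sqrt G$ and $\|g\|_\infty\le(1+B)\delta$. Splitting the design according to whether $|h|\le1$, we get
$$|\langle g,h\rangle|\le\|g\|\sqrt{H(h)}+\|g\|_\infty H(h)\le C\delta G.$$
Choose $\delta$ so that this is at most $G/20$. Then (3.3) gives $|\langle u1\{|u|>\delta\},h\rangle|\ge G/20$, and we apply Cauchy–Schwarz. $\square$

Our first example rotates the Walsh basis in a single plane. Take $\delta$ from Lemma 3.2 with $B=3$, and set $C_0=3/\delta^2$.

**Lemma 3.3.** *Let $m$ be a power of 4, $s$ a power of 2, and $r=\lambda\sqrt m$. Suppose that*
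$$100/r^2\le s\le1/\lambda,\qquad C_0r\le\tau\le1,\qquad K\ge1+\tau rs/10.$$
*Then there are an orthonormal basis with $\max_j\|\psi_j-\chi_j\|_\infty\le20/(r\sqrt s)\le2$, and a function $\theta_0$ with $|\theta_0|\equiv\tau$, such that with high probability*
$$\|\hat\theta-\theta_0\|^2\ge c\tau^2r^2s.$$
*Moreover, $\theta_0$ has at most $2m$ non-zero coefficients, each of size at most $(\tau/r)\max(\lambda,10/s)$.*

**Proof.** The assumptions imply $r\le\delta/3$ and $s\le m\le n/2$. Let $V$ be the set of $j$ supported on the first $\log_2s$ coordinates, and let $D$ be the set of $z$ that vanish on these coordinates. With $m=4^l$, define
$$e=s^{-1/2}\sum_{j\in V}\chi_j=\sqrt s\,1_D,\qquad f(z)=(-1)^{z_J+z_1z_2+\cdots+z_{2l-1}z_{2l}},$$
where the subscripts of $z$ denote coordinates. The function $f$ has $m$ non-zero Walsh coefficients, all equal to $\pm m^{-1/2}$. Their indices have last coordinate 1, so they lie outside $V$. Hence $e$ and $f$ are orthonormal.

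Define $\omega\in(0,\pi/4]$ by $\tan\omega=10/(r\sqrt s)$. Let $O$ be the rotation that fixes the orthogonal complement of $e$ and $f$, and satisfies
$$Oe=e\cos\omega+f\sin\omega,\qquad Of=-e\sin\omega+f\cos\omega.$$
Put $\psi_j=O\chi_j$. Then $\psi_j-\chi_j$ equals $s^{-1/2}(Oe-e)$, or $\pm m^{-1/2}(Of-f)$, or zero. In each case its sup-norm is at most $2\sin\omega$.

Now take
$$\theta_0=\tau f=\tau(Oe\,\sin\omega+Of\,\cos\omega),\qquad\theta_1=\frac\tau{\sin\omega}Oe=\theta_0+\frac{\tau rs}{10}1_D.$$
In the new basis, $\theta_0$ has $s$ coefficients equal to $\tau s^{-1/2}\sin\omega$ and $m$ coefficients equal to $\pm\tau m^{-1/2}\cos\omega$. This proves the last assertion. It also gives $G\ge\tau r/\sqrt2$, so (3.1) holds with $N=2m$.

Further, $\|\theta_1\|_\infty\le K$, and
$$\int|\theta_1-\theta_0|\,dQ_n=\frac{\tau r}{10},\qquad\lambda I(\theta_1)=\frac{\lambda\tau rs}{10\cos\omega}\le\frac{\sqrt2\,\tau r}{10}.$$
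Thus (3.2) holds. Finally,
$$u=(\lambda\sqrt s\cos\omega-r\sin\omega)\,e+(\lambda\sqrt s\sin\omega+r\cos\omega)\,f.$$
Outside $D$ we have $|u|\le2r\le\delta$. On $D$ we have $|u|\le\lambda s+10+\delta\le12$. So $\|u1\{|u|>\delta\}\|\le12/\sqrt s$, and Lemma 3.2 gives the result. $\square$

**Proof of Theorem 3.1.** Let $m$ be the power of 4 in $(N/8,N/2]$, and let $r=\lambda\sqrt m$. By the choice of $c$ and $C$, we may assume $200/r^2\le1/\lambda$, $C_0r\le1$ and $K\ge40C_0$.

If $Kr\le40$, take $\tau=Kr/40$, and let $s$ be the power of 2 in $[100/r^2,200/r^2)$. Then $\tau^2r^2s\ge K^2r^2/16$.

If $Kr>40$, take $\tau=1$, and let $s$ be the largest power of 2 not exceeding $\min(5K/r,1/\lambda)$. Then $s\ge100/r^2$ and $\tau^2r^2s\ge\frac12\min(5Kr,m\lambda)$.

In both cases $\tau rs/10\le K/2$, so Lemma 3.3 applies. $\square$

## 4. Divergence in the Walsh basis

**Theorem 4.1.** *Take the Walsh basis and $K=\infty$. There are constants $c,C_1$ and $C\ge C_1^2$ with the following property. If $C/\lambda\le N\le\lambda^{-4/3}$, there is a function $\theta^\circ$ with $\|\theta^\circ\|_\infty\le1$ and at most $N$ non-zero coefficients such that, for each $t\in[C_1N\lambda^{3/2},1]$ and $\theta_0=t\theta^\circ$, with high probability*
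$$\|\hat\theta-\theta_0\|^2\ge c\,t^2(N\lambda)^{1/10}.$$

The value $t=1$ is always allowed. So in the Walsh basis the oracle rate holds for $N\lambda\le c$, while the worst error over bounded signals tends to infinity whenever $\lambda\to0$ and $N\lambda\to\infty$.

The construction has two ingredients. First, we multiply a profile of coefficients by a pattern $\zeta$ with mean nearly zero but median one. Cancellation keeps the signal bounded, whereas the penalty responds to the median. Second, we obtain the profile by truncating a tensor power $F$. The truncation keeps nearly all of the $\ell_1$-norm of $F$, but only an exponentially small part of its $\ell_2$-norm.

**Proof.** Let $d$ be the largest integer with $40(5/3)^d\le N\lambda$. Then $(5/3)^d\le\lambda^{-1/3}$, and hence $3^d\le\lambda^{-0.72}$. Choose $m=4^l$ such that
$$U:=\lambda m3^d\in[10,40).$$
As $C\to\infty$ we have $\lambda\to0$, $d\to\infty$ and $m\to\infty$, uniformly in the other parameters. The symbol $o(1)$ refers to this limit.

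We have $5^dm\le N$, and for large $C$ also $8^dm\le40\lambda^{-1.72}\le\lambda^{-2}\le n$. We may therefore work with the Walsh functions
$$\chi_{a,b}=(-1)^{a\cdot x+b\cdot y},\qquad a\in\{0,1\}^{3d},\ b\in\{0,1\}^{2l},$$
where $(x,y)$ denotes the first $3d+2l$ coordinates of $z$.

*Step 1: the profile.* On $\{0,1\}^3$, let $F_0(a)=1+(-1)^{a_1}+(-1)^{a_2}+(-1)^{a_3}$. It takes the values $4,2,0,-2$ with multiplicities $1,3,3,1$. Call $x\in\{0,1\}^3$ *light* if it has at most one non-zero coordinate; four of the eight points are light. Direct computation gives
$$\sum_aF_0(a)(-1)^{a\cdot x}=\begin{cases}8,&x\text{ light},\\0,&\text{otherwise},\end{cases}\qquad T(x):=\sum_a\mathrm{sign}(F_0(a))(-1)^{a\cdot x}=\begin{cases}3,&x\text{ light},\\-1,&\text{otherwise}.\end{cases}\tag{4.1}$$

Split $a\in\{0,1\}^{3d}$ into blocks $a^{(1)},\ldots,a^{(d)}$ of length three, and put
$$F(a)=\prod_{k=1}^dF_0(a^{(k)}),\qquad w(a)=\mathrm{sign}(F(a))\min(|F(a)|,2.53^d).$$
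Then $F$ has $5^d$ non-zero values, and $\sum_a|F(a)|=12^d$. Under the probabilities $|F(a)|/12^d$, the factors $|F_0(a^{(k)})|$ are independent, and equal 4 or 2 with probability $1/3$ or $2/3$. Their geometric mean is $2^{4/3}<2.53$. The law of large numbers gives the first of the relations
$$\sum_a|F(a)-w(a)|=o(1)\,12^d,\qquad\sum_aw(a)^2\le30.36^d,\tag{4.2}$$
and the second follows from $w^2\le2.53^d|F|$.

*Step 2: the pattern.* We use bent functions of the type in MCFARLAND (1973). Let $A$ be the binary matrix of multiplication by an element other than 0 and 1 in the field with $2^l$ elements. Then $A_1=\mathrm{Id}$, $A_2=A$ and $A_3=\mathrm{Id}+A$ are invertible modulo 2. For $b=(b',b'')$, set $\beta_k(b)=(-1)^{b''\cdot A_kb'}$. Then $\beta_3=\beta_1\beta_2$. Summing first over $b''$ shows that
$$\Big|\sum_b\beta_k(b)(-1)^{b\cdot y}\Big|=\sqrt m\quad\text{for all }y\text{ and }k=1,2,3.\tag{4.3}$$

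Next, choose signs $\xi_1(a),\xi_2(a)$, with $\xi_3=\xi_1\xi_2$, such that
$$\Big|\sum_aq(a)\xi_k(a)(-1)^{a\cdot x}\Big|\le3\Big(d\sum_aq(a)^2\Big)^{1/2}\tag{4.4}$$
for all $x$ and $k$, both for $q=w$ and for $q=\mathrm{sign}(F)$. Such signs exist: by Hoeffding's inequality, independent random signs fail with probability at most $12\cdot8^de^{-9d/2}<1$.

Put $\zeta(a,b)=-\sum_{k=1}^3\xi_k(a)\beta_k(b)$. The third summand is the product of the first two, so $\zeta\in\{1,-3\}$. Consequently
$$\mathrm{sign}(\zeta)=\frac{1+\zeta}2,\qquad|\zeta|=\frac{3-\zeta}2,\qquad|\zeta-1|=1-\zeta.\tag{4.5}$$
By (4.3), $|\sum_b\zeta(a,b)|\le3\sqrt m$ for every $a$.

*Step 3: the signal and its competitor.* With $\kappa^{-2}=81\,d\,m\,30.36^d$, define
$$\theta^\circ=\kappa\sum_{a,b}w(a)\zeta(a,b)\chi_{a,b},\qquad\theta_0=t\theta^\circ,\qquad\theta_1=\theta_0-t\kappa\sum_{a,b}F(a)\chi_{a,b}.$$
By (4.2)–(4.4), $\|\theta^\circ\|_\infty\le1$. By (4.2) and (4.5),
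$$G=\lambda I(\theta_0)=(\tfrac32+o(1))\,Ut\kappa4^d,\qquad\lambda I(\theta_1)\le(1+o(1))\,Ut\kappa4^d.$$
By (4.1), $|\theta_1-\theta_0|$ equals $t\kappa m8^d$ on a set of measure $2^{-d}/m$, and vanishes elsewhere. Its integral is $t\kappa4^d$. Since $U\ge10$, condition (3.2) holds for large $C$.

Moreover,
$$G^2\ge\frac{ct^2}{dm}\Big(\frac{16}{30.36}\Big)^d\ge c't^2\lambda,\tag{4.6}$$
where the last step uses $1/m\ge\lambda3^d/40$. So $N\lambda^2\le\delta^2G$ if $t\ge C_1N\lambda^{3/2}$ with $C_1$ large. Also $N\lambda^2\le\lambda^{2/3}=o(1)$. This gives (3.1).

*Step 4: the subgradient.* By (4.5) and (4.1), $u=u_1+u_2$, where
$$u_1=\frac U2\,1\{y=0\}\prod_{k=1}^d\frac{T(x^{(k)})}3,\qquad u_2=\frac\lambda2\sum_{a,b}\mathrm{sign}(F(a))\zeta(a,b)\chi_{a,b}.$$
By (4.3) and (4.4), $\|u_2\|_\infty\le5\lambda\sqrt{dN}$. This is $o(1)$, because $d=O(\log(1/\lambda))$. We may thus assume $\|u_2\|_\infty\le\delta/2$. Where $|u|>\delta$, we then have $|u_1|>\delta/2$ and $|u|\le2|u_1|$. Hence
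$$\|u1\{|u|>\delta\}\|^2\le4\Big(\frac2\delta\Big)^6\int u_1^8\,dQ_n\le4\Big(\frac2\delta\Big)^6\frac{20^8}m\Big(\frac{1+3^{-8}}2\Big)^d.$$
Lemma 3.2 and the first inequality in (4.6) now give
$$\|\hat\theta-\theta_0\|^2\ge\frac{ct^2}d\left(\frac{32}{30.36\,(1+3^{-8})}\right)^d\ge\frac{ct^2}d\,1.053^d.$$
As $(5/3)^{1/10}<1.0525$ and $N\lambda<40(5/3)^{d+1}$, the theorem follows. $\square$

**Remark 4.1.** We do not claim that the exponent $1/10$ is optimal. By Theorem 2.1 it cannot exceed 1. Our results also say nothing against the wavelet basis used in the simulations of LOUBES and VAN DE GEER (2002).

## 5. Consequences for the roughness parameter $\rho$

Let $K=\infty$ and $\Theta_\rho=\{\sum_j\alpha_j\psi_j:\sum_j|\alpha_j|^\rho\le1\}$. With standard Gaussian errors, least squares soft thresholding has squared error $O(\lambda^{2-\rho})$ on $\Theta_\rho$ for all $0<\rho<2$ (LOUBES and VAN DE GEER (2002, Theorem 2.1)).

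### 5.1. Uniformly bounded bases

**Theorem 5.1.** *Let $\theta_0\in\Theta_\rho$. With high probability,*
$$\|\hat\theta-\theta_0\|^2\le\begin{cases}C\lambda^{2-\rho},&0<\rho\le1,\\C\lambda^{3-2\rho},&1<\rho<2.\end{cases}$$
*Conversely, let $1<\rho<2$ and $\lambda\le c$. Then there are an orthonormal basis with $\max_j\|\psi_j-\chi_j\|_\infty\le C\lambda^{(\rho-1)/2}$, and a function $\theta_0\in\Theta_\rho$ with $\|\theta_0\|_\infty\le C\lambda^{1-\rho/2}$, such that with high probability*
$$\|\hat\theta-\theta_0\|^2\ge c\lambda^{3-2\rho}.$$

For $\rho>3/2$ and $\lambda\to0$, this signal tends to zero uniformly while the norm of its estimator tends to infinity.

**Proof.** Write $h=\hat\theta-\theta_0$ and $\Delta=\lambda^{2-\rho}$.

Let $\rho\le1$. Splitting the coefficients of $\theta_0$ at level $\lambda$, we obtain from (2.4)
$$I(h)\le8\min\big(1,\ \lambda^{-\rho/2}\|h\|+\lambda^{1-\rho}\big).$$
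Thus $\|h\|_\infty\le8B$. Then (2.1) and (2.4) give $\|h\|^2\le C(\sqrt\Delta\,\|h\|+\Delta)$, which is the first bound.

Let $\rho>1$. Let $\theta_*$ keep the coefficients of $\theta_0$ that exceed $\lambda$ in size, and put $h_*=\theta_*-\theta_0$. Then $\|h_*\|^2\le\Delta$ and $\lambda I(\theta_*)\le\Delta$. By Hoeffding's inequality and (2.2), with high probability
$$L(h_*)\le\Delta/\epsilon+\lambda\sqrt\Delta\le C\Delta,\qquad|\langle\varphi,\theta_0\rangle|\le\lambda\le\Delta.$$
On (2.3) it follows that
$$\tfrac14\lambda I(\hat\theta)-\Delta\le L(h)+\lambda I(\hat\theta)\le L(h_*)+\lambda I(\theta_*)\le C\Delta.$$
Hence $I(h-h_*)\le C\lambda^{1-\rho}$, which is less than $n$ for large $n$. Lemma 2.2 now gives
$$\epsilon H(h)\le L(h)-L(h_*)+\bar L(h_*)+|Z(h)-Z(h_*)|\le C\Delta.$$
Therefore $H(h-h_*)\le4H(h)+4H(h_*)\le C\Delta$. Since $\|h-h_*\|_\infty\le C\lambda^{1-\rho}$, (2.1) yields $\|h-h_*\|^2\le C\lambda^{3-2\rho}$. Together with $\|h_*\|^2\le\Delta$, this proves the second bound.

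For the converse we use Lemma 3.3. Let $m$ be the largest power of 4 not exceeding $\frac12(20C_0\lambda)^{-\rho}$. Let $s$ be the largest power of 2 not exceeding $1/\lambda$, and let $\tau=C_0r$. Then $r^2$ has order $\lambda^{2-\rho}$ and $r^2s$ has order $\lambda^{1-\rho}$, so the assumptions of the lemma hold for small $\lambda$. There are at most $2m$ non-zero coefficients, each of size at most $20C_0\lambda$. So $\theta_0\in\Theta_\rho$. Finally, $\tau^2r^2s$ has order $\lambda^{3-2\rho}$. $\square$

### 5.2. The Walsh basis

**Corollary 5.2.** *Take the Walsh basis, $1<\rho<2$ and $\lambda\le c$. There is a $\theta_0\in\Theta_\rho$ with $\|\theta_0\|_\infty\le1$ whose squared error is, with high probability, at least $c\lambda^{(2-\rho)/\rho}$. If $\rho>80/41$, there is one for which it is at least $c\lambda^{-\nu}$, where $\nu=\frac1{30}-\frac83(\frac1\rho-\frac12)>0$.*

**Proof.** By Hölder's inequality, $t\theta^\circ\in\Theta_\rho$ for $t=N^{1/2-1/\rho}$. Apply Theorem 4.1 with $N=\lceil C/\lambda\rceil$ and with $N=\lfloor\lambda^{-4/3}\rfloor$, respectively. In both cases $t\ge C_1N\lambda^{3/2}$ for small $\lambda$. $\square$

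## 6. Least absolute deviations with arbitrary smoothing parameter

So far, the signal was chosen after $\lambda$. For LAD, one signal can defeat all values of $\lambda$ at once, and hence every data-driven choice. The conclusion is now inconsistency rather than divergence, because large $\lambda$ gives $\hat\theta=0$. Part (i) below is a version of the Dirac comb for bounded signals. Part (ii) shows that the condition $N\lambda\le c$ does not help if the basis is not uniformly bounded.

**Theorem 6.1.** *Let $\gamma(x)=|x|$ and $K=\infty$, and let the errors be standard Gaussian. For large $n$ there is a function $\theta_0$ with $\|\theta_0\|_\infty\le1$ such that*
$$\mathbf P\left(\inf_{\lambda>0}\|\hat\theta-\theta_0\|^2\ge\frac1{128}\right)\to1$$
*in each of the following situations:*

*(i) the basis is the Walsh basis, and $\theta_0$ has at most $64\sqrt n$ non-zero coefficients;*

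*(ii) the basis is a suitable orthonormal basis, and $\theta_0$ has 17 non-zero coefficients.*

**Proof.** The optimality conditions provide a function $g$ with $|g|\le1$ that equals the sign of the residual wherever the residual is non-zero, and satisfies
$$|\langle g,\psi_j\rangle|\le\lambda\ \text{ for all }j,\qquad\langle g,\psi_j\rangle=\lambda\ \text{ if }\hat\alpha_j>0.\tag{6.1}$$

If $\lambda\le1/(2\sqrt n)$, then $\|g\|^2\le1/4$. So $\hat\theta(z_i)=Y_i$ for at least $3n/4$ indices. With probability tending to one, $|W_i|\ge1/2$ for at least $n/2$ indices. On this event the squared error is at least $1/16$. From now on $\lambda>1/(2\sqrt n)$, and the argument is deterministic.

(i) Let $m$ be the power of 4 in $[16\sqrt n,64\sqrt n)$. With $\beta_k$ as in (4.3) and $\chi_b=(-1)^{b\cdot y}$, put
$$\zeta=-(\beta_1+\beta_2+\beta_3),\qquad\theta_0=\frac1{3\sqrt m}\sum_b\zeta(b)\chi_b.$$
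Then $\|\theta_0\|_\infty\le1$, and $\zeta(b)=1$ for at least $(3m-3\sqrt m)/4\ge11m/16$ indices $b$.

Suppose that $k$ of the $m$ coefficients $\hat\alpha_b$ are positive. Since $\sum_b\chi_b=m1\{y=0\}$ has $L_1(Q_n)$-norm one, (6.1) gives
$$\lambda(2k-m)\le1<\lambda m/8.$$
Thus $k<9m/16$. At least $m/8$ coefficients are therefore wrong by at least $1/(3\sqrt m)$, and the squared error is at least $1/72$.

(ii) Let $e=\sqrt n\,1\{z=z_1\}$ and $f=\sqrt{n/(n-1)}\,1\{z\ne z_1\}$, where $z_1$ is the first design point. Choose an orthonormal basis with
$$\psi_1=\frac{e+f}{\sqrt2},\qquad\frac14\sum_{j=2}^{17}\psi_j=\frac{f-e}{\sqrt2}.$$
Take $\theta_0=f/2$. It has 17 non-zero coefficients, and $\alpha_{j,0}=1/(8\sqrt2)$ for $2\le j\le17$. If $\hat\alpha_2,\ldots,\hat\alpha_{17}$ were all positive, (6.1) would give
$$\frac{g(z_1)}{\sqrt n}=\langle g,e\rangle\le\frac{\lambda-4\lambda}{\sqrt2}<-\frac1{\sqrt n},$$
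contradicting $|g|\le1$. So one of them is at most zero, and the squared error is at least $1/128$. $\square$
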